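# A rank-adaptive Langevin sampler for quantum tomography that mixes in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian estimators of a low-rank density matrix rely on non-log-concave priors, and the Langevin samplers used to compute them have no convergence guarantee. We construct an explicit prior on Burer–Monteiro factors that gives both a computational and a statistical guarantee for the Frobenius pseudo-likelihood. For every data set, Langevin dynamics mixes in time polynomial in the dimension and the sample size. For every rank, the posterior contracts at the minimax rate for Pauli observables, up to logarithmic factors. No eigenvalue gap, warm start, cooling or knowledge of the rank is needed. We also analyse the spectral Student prior used in [arXiv:2601.08775]. It mixes in polynomial time when its scale is large, and can be nearly exponentially slow at the small scales used in PAC-Bayesian bounds.

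## 1 Introduction

The state of $n$ qubits is a density matrix $\rho^0$ of size $d=2^n$, and quantum tomography estimates it from measurements on identically prepared copies. States of experimental interest are often close to low rank, but their rank is rarely known. A Bayesian method should therefore produce a posterior that concentrates as if the rank were known. It should also come with a Markov chain that reaches this posterior.

Adel et al. [1] write $\rho=YY^*$, put a spectral Student prior on $Y$, and run Langevin dynamics. They leave the convergence of the sampler open, because the posterior is not log-concave.

There is a real obstruction. A rank-adaptive prior keeps the unused eigenvalues very small. The eigenvector of a very small eigenvalue barely feels the data, so it does not align with a signal that the chain has missed. Until it aligns, increasing the eigenvalue only worsens the fit. We prove that this creates a bottleneck for the Student prior, and we design a prior that has none.

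### 1.1 Related works

Rank-adaptive pseudo-posteriors for tomography were introduced by Mai and Alquier [2]. We use the loss of their *dens-estimator*. The spectral Student prior is due to Dalalyan [3], who also proposed sampling it by Langevin dynamics. Point estimation is well understood: projected least squares [4] is fast, and minimax lower bounds for Pauli observables are given in [5, 6].

Convex penalties are easier to sample; see [7] for the nuclear norm. The concentration bounds of [8] for these penalties require a low temperature. For sparse vectors, the uncooled Laplace posterior is known to contract too slowly [9]. Yang, Wainwright and Jordan [10] combined posterior concentration and rapid mixing in sparse regression, under conditions on the signal strength.

For factorized matrices, Moitra and Risteski [11] prove fast mixing near the manifold of optima when the rank is known. Low-temperature results under landscape assumptions appear in [12, 13], and the rank-one spiked model is treated in [14]. These works do not address adaptation to the rank.

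Our proofs use several known ideas. The interlacing coordinates below are the Gelfand–Tsetlin coordinates [15]. Leake, McSwiggen and Vishnoi [16] used their log-concavity to sample unitary orbits through an auxiliary polytope. We combine them with the isoperimetric inequality of Lovász and Vempala [17]. Increasing weights on ordered singular values appear in [18]. The mechanism that removes the bottleneck is reminiscent of spatial coupling in coding theory [19].

### 1.2 Contributions

Our main result, Theorem 1, gives a prior whose posterior mixes in polynomial time for all data and contracts at the rank-adaptive rate. To our knowledge, no prior on matrices was known to have both properties. The result also applies to exact Bayesian denoising of real rectangular matrices.

Theorem 2 is a Poincaré inequality for complex factorizations with any potential that is convex in the ordered eigenvalues. Theorem 3 gives a fast regime and a slow regime for the Student prior. Theorem 4 transfers Theorem 1 to the discretized algorithm.

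## 2 Bayesian quantum tomography

We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $C$ for absolute constants that may change between occurrences. We consider the two complete designs of [1], with $m$ repetitions of each experiment. Each yields a linear inversion estimate $S$.

* **Pauli observables** ($N_{\rm tot}=m4^n$). Each Pauli matrix $\sigma_b$ is measured, with empirical mean $\hat e_b$, and $S=d^{-1}\sum_b\hat e_b\sigma_b$. This is the design of the experiments in [1].
* **Pauli bases** ($N_{\rm tot}=m3^n$). Each qubit is measured along one of three axes. Here $S$ is the average over all shots of $\bigotimes_i(3P_i-I_2)$, where $P_i$ is the projector observed on qubit $i$.

In both cases $\|S\|_2\le d$ for every possible outcome. The matrix Bernstein inequality gives [4, Eq. (6)]
$$\mathbb P(\|S-\rho^0\|_2>u)\le 2d\,e^{-mu^2/C},\qquad 0\le u\le1. \tag{1}$$

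Fix $r\le d$; the choice $r=d$ assumes nothing about the rank. A prior $\nu$ on $\mathbb C^{d\times r}$ defines the (pseudo-)posterior
$$\hat\nu(Y)\propto\exp\big(-\lambda\|YY^*-S\|_{\rm F}^2\big)\,\nu(Y). \tag{2}$$
For tomography we take $\lambda=md/2$. With Pauli observables, the exponent is then $-\frac m2\sum_b(\hat e_b-{\rm tr}(\sigma_bYY^*))^2$. This is the Gaussian log-likelihood at the shot-noise variance $1/m$, so the posterior is not cooled. As in the algorithm of [1], the trace is not constrained during sampling. A final projection onto the density matrices can only decrease the Frobenius error.

The Poincaré constant $C_{\rm P}(\pi)$ of a distribution $\pi$ is the smallest number such that
$${\rm Var}_\pi\, g\le C_{\rm P}(\pi)\,\mathbb E_\pi\|\nabla g\|_{\rm F}^2$$
for all bounded Lipschitz functions $g$. It is the relaxation time of the Langevin diffusion: after time $s$, the $\chi^2$-divergence to $\pi$ has contracted by a factor $e^{-2s/C_{\rm P}(\pi)}$.

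## 3 A rank-adaptive prior for the Burer–Monteiro formulation

In this section $d\ge2$ is any integer and $\lambda\ge3$. Let $x_1\ge\dots\ge x_r\ge0$ be the eigenvalues of $Y^*Y$. For a sufficiently large absolute constant $C_0$, set
$$\ell=\log\lambda,\qquad A=C_0d\ell^3,\qquad \omega=10\sqrt{A/\lambda},\qquad \varepsilon=\lambda^{-6}.$$
Let $\chi$ be the $C^1$ function that equals $\varepsilon$ on $(-\infty,0]$, equals $1$ on $[3,\infty)$, and satisfies
$$\chi'(u)=\kappa\min\{u^{6\ell},\,1,\,3-u\},\qquad 0\le u\le3.$$
These conditions determine $\kappa\in[1/2,2/3]$. Define
$$w_j=\omega\,(1+\lfloor\log_2j\rfloor),\qquad c_j(t)=\chi(t-\lfloor\log_2j\rfloor).$$
Our prior is the one-parameter mixture
$$\nu(Y)\propto\int_1^{\log_2r+4}\exp\Big(-A2^t-\lambda\sum_{j=1}^r\Big[2w_jx_j+\Big(\frac1{c_j(t)}-1\Big)x_j^2\Big]\Big)\,{\rm d}t. \tag{3}$$
It is proper, unitarily invariant and independent of the outcomes. We assume that $w_r\le1$, which implies $\lambda\ge d$. In tomography this holds once $m\ge Cn^5$.

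The variable $2^t$ acts as a continuous rank. As $t$ increases, dyadic blocks of eigenvalues are released from a strong ridge penalty, and each block starts to open before the previous one has finished. If the data exceed the threshold $w_j$ in the new block, they exceed it by at least $\omega$ throughout the previous block. The gain from relaxing the previous block then pays for opening the new one.

**Theorem 1 (Rapid mixing and rank adaptation).** *Let $S$ be any Hermitian matrix with $\|S\|_2\le d$, and let $\hat\nu$ be given by (2) and (3).*

*(i) There holds $C_{\rm P}(\hat\nu)\le\lambda^C$.*

*(ii) If $S$ has at most $k$ eigenvalues larger than $\omega$, where $1\le k\le r$, then*
$$\int\|YY^*-(S-\omega I)_+\|_{\rm F}^2\,\hat\nu(Y)\,{\rm d}Y\le k\omega^2(1+2\log_2^2k).$$

*(iii) If $\|S-\bar\rho\|_2\le\omega$ for some $\bar\rho\succeq0$ of rank at most $k$, where $1\le k\le r$, then*
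$$\int\|YY^*-\bar\rho\|_{\rm F}^2\,\hat\nu(Y)\,{\rm d}Y\le k\omega^2(18+4\log_2^2k).$$

Combining (iii) with (1) gives the following.

**Corollary 1.** *Let $\lambda=md/2$, and let $\rho^0$ have rank $k\le r$. In either design, with probability at least $1-e^{-\ell^3}$,*
$$\int\|YY^*-\rho^0\|_{\rm F}^2\,\hat\nu(Y)\,{\rm d}Y\le C\,\frac{k\log^2(2k)\log^3(md)}{m}.$$

By Jensen's inequality, the posterior mean satisfies the same bound. Approximately low-rank states are covered by taking $\bar\rho$ in (iii) to be a truncation of $\rho^0$.

For Pauli observables the rate is $k4^n/N_{\rm tot}$ up to logarithms. This is the minimax order when $k^2\lesssim m$ [5, 6]. For Pauli bases the rate is $k3^n/N_{\rm tot}$, the one stated in [1]. We do not rely on that statement. Its proof uses that the squared norm of the outcome probabilities of a matrix is at least $2^n$ times its squared Frobenius norm, whereas the two are equal for $\sigma_z^{\otimes n}$.

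**Remark (real matrices).** Let $M$ be a real $p\times q$ matrix observed with independent Gaussian noise of variance $1/(2\lambda)$. Take $d=p+q$, $S=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, and let $\Theta$ be twice the real part of the upper right block of $YY^*$. Then ${\rm tr}(SYY^*)=\langle M,\Theta\rangle$, and positivity gives $\|\Theta\|_{\rm F}\le\|YY^*\|_{\rm F}$. Hence (2) is the exact posterior for the Gaussian likelihood with mean $\Theta$ and the proper prior proportional to $\nu(Y)e^{\lambda\|\Theta\|_{\rm F}^2-\lambda\|YY^*\|_{\rm F}^2}$. Whenever $\|M\|_2\le d$, it mixes rapidly by (i), and by (ii) $\Theta$ concentrates at the singular value soft-thresholding of $M$.

Each component of the mixture is handled by the next result. The function $\Phi$ need not extend to a convex function of the matrix $YY^*$.

**Theorem 2 (Poincaré inequality for complex factors).** *Let $H$ be Hermitian, and let $\Phi$ be convex and locally Lipschitz on $\{x_1\ge\dots\ge x_r\ge0\}$. Put $V(Y)=\Phi(x)-{\rm tr}(HYY^*)$.*

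*(i) For every $R>0$, the distribution proportional to $e^{-V}$ on $\{\|Y\|_{\rm F}\le R\}$ has $C_{\rm P}\le65d^2r^3R^2$.*

*(ii) If $\langle Y,\nabla V\rangle\ge2\|Y\|_{\rm F}^2-B$ almost everywhere, with $B\ge0$, then the distribution proportional to $e^{-V}$ on $\mathbb C^{d\times r}$ has $C_{\rm P}\le1+65d^2r^3(B+2dr+1)^2$.*

The bound in (i) depends on neither the data nor the temperature. It fails for real factors, where $Y$ and $-Y$ can lie in separate wells when $r=1$.

We next consider the Student prior $\nu_\theta(Y)\propto\det(\theta^2I_d+YY^*)^{-\alpha}$. The exponent $\alpha=d+r+\frac12$ gives the second moment stated in [1, Lemma 1], and it agrees with the exponent printed there when $r=1$.

**Theorem 3 (Student prior).** *Let $\lambda\ge1$ and $\alpha>0$, and let $\hat\nu_\theta$ be the posterior (2) for the prior $\nu_\theta$.*

*(i) If $2\lambda\theta^4\ge\alpha$ and $\|S\|_2\le d$, then $C_{\rm P}(\hat\nu_\theta)\le(d\lambda)^C$.*

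*(ii) Let $S$ be a pure state. If $d\ge8$, $\alpha\ge d+r+\frac12$, $\theta^2\le1/(4d^2\lambda)$ and $\lambda\ge9+\alpha\log(5/\theta^2)$, then*
$$C_{\rm P}(\hat\nu_\theta)\ge\frac d{C\lambda}\exp\Big(\frac{d^2}{64\lambda}-\sqrt r\Big).$$

Cooling multiplies $\lambda$ and $\alpha$ by the same factor, so it preserves the condition in (i). For an example of (ii), take $\alpha=d+r+\frac12$, $\lambda=d\log^6d$ and $\theta=\lambda^{-2}$, with $d$ large. The Student posterior then has relaxation time at least $\exp(d/(C\log^6d))$ on noiseless data. For the same $\lambda$ and $S$, the prior (3) gives a relaxation time polynomial in $d$.

## 4 Implementation

The prior (3) is not differentiable where eigenvalues cross, so we smooth it. Summation by parts writes the sum in (3) as a nonnegative combination of the quantities $\sum_{j\ge i}x_j$ and $\sum_{j\ge i}x_j^2$, with total weight at most $2+1/\varepsilon$. Each of these has the form $\min_{|J|=r-i+1}\sum_{j\in J}z_j$. We replace it by
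$$-\gamma^{-1}\log\sum_{|J|=r-i+1}\exp\Big(-\gamma\sum_{j\in J}z_j\Big),\qquad\gamma=\lambda^9,$$
which differs from it by at most $r/\gamma$.

The exponent in (3) then increases by at most $1$. The resulting posterior $\tilde\nu\propto e^{-f}$ therefore satisfies Theorem 1 with the bounds multiplied by $e$. Evaluating $\nabla f$ requires a singular value decomposition, elementary symmetric polynomials, and a one-dimensional integral.

**Algorithm 1.**

1. **Input:** $S$, any $Y_0$ with $\|Y_0\|_{\rm F}\le1$, a step size $\eta$, and a number of steps $n_{\rm it}$.
2. For $k=1,\dots,n_{\rm it}$, set $Y_k=Y_{k-1}-\eta\nabla f(Y_{k-1})+\sqrt{2\eta}\,\Xi_k$, where the entries of $\Xi_k$ have independent standard Gaussian real and imaginary parts.
3. **Return** $Y_{n_{\rm it}}$.

**Theorem 4 (Convergence of the sampler).** *For every $\xi\in(0,1)$ there are $\eta$ and $n_{\rm it}$, with $\eta^{-1},n_{\rm it}\le(\lambda/\xi)^C$, such that the output of Algorithm 1 is within total variation distance $\xi$ of $\tilde\nu$, for every admissible $Y_0$ and every $S$ with $\|S\|_2\le d$.*

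## 5 Conclusions

Rank adaptation and rapid mixing are compatible at the natural temperature, with a fixed prior and the plain Langevin algorithm. The Student prior can fail because a new direction must grow before the data can orient it. The prior (3) lets the directions already found pay for this growth.

Our exponents are large and unoptimized, and we make no claim about practical running times or the coverage of credible sets. The proofs use the isotropy of the loss in (2). They do not cover the multinomial likelihood, or the least-squares loss on Pauli-basis probabilities in [1, Section 2].

## References

[1] T. Adel, A. Agarwal, S. Chrétien, E. Massart, D. Mokeev, I. Rungger, A. Thompson. A Langevin sampler for quantum tomography. arXiv:2601.08775, 2026.

[2] T. T. Mai, P. Alquier. Pseudo-Bayesian quantum tomography with rank-adaptation. *J. Statist. Plann. Inference* 184, 2017.

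[3] A. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

[4] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 2020; arXiv:1809.11162.

[5] V. Koltchinskii, D. Xia. Optimal estimation of low rank density matrices. *J. Mach. Learn. Res.* 16, 2015.

[6] D. Xia. Estimation of low rank density matrices by Pauli measurements. arXiv:1610.04811.

[7] C. Tolbert. Nuclear norm-regularized Bayesian matrix completion. arXiv:2609.30078, 2026.

[8] A. Dalalyan, E. Grappin, Q. Paris. On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* 46, 2018.

[9] I. Castillo, J. Schmidt-Hieber, A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 2015.

[10] Y. Yang, M. Wainwright, M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44, 2016.

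[11] A. Moitra, A. Risteski. Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576.

[12] M. Li, M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176.

[13] Á. Capel, M. Castrillón-López, S. Iblisdir, A. Lucia, P. Páez-Velasco, D. Pérez-García. Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453, 2026.

[14] R. Gheissari, C. Grant, T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.

[15] V. Guillemin, S. Sternberg. The Gelfand–Cetlin system and quantization of the complex flag manifolds. *J. Funct. Anal.* 52, 1983.

[16] J. Leake, C. McSwiggen, N. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. arXiv:2011.05417.

[17] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

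[18] K. Chen, H. Dong, K.-S. Chan. Reduced rank regression via adaptive nuclear norm penalization. *Biometrika* 100, 2013.

[19] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. Inform. Theory* 57, 2011.

[20] S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.* 25, 1997.

## 6 Appendix

Throughout, $\Delta(x)=\prod_{i<k}(x_i-x_k)$, and the constants $C$ do not depend on $C_0$.

### 6.1 Proof of Theorem 2

Let $v_1^*,\dots,v_d^*$ be the rows of $Y$. Fix $\delta>0$, and put
$$W_0=\delta\,{\rm diag}(r,\dots,1),\qquad W_j=W_{j-1}+v_jv_j^*.$$
Thus $W_d=W_0+Y^*Y$. Let $x^j$ be the vector of decreasing eigenvalues of $W_j$. Let $\mathcal P\subset\mathbb R^{dr}$ be the open polyhedron of arrays $\mathbf x=(x^1,\dots,x^d)$ such that
$$x_1^j>x_1^{j-1}>x_2^j>\dots>x_r^j>x_r^{j-1},\qquad j=1,\dots,d.$$

**Lemma 1.** *There is a smooth bijection $(\mathbf x,\phi)\mapsto Y$ from $\mathcal P\times(\mathbb R/2\pi\mathbb Z)^{dr}$ onto a set of full measure, under which $\mathbf x$ is the eigenvalue array of $Y$, and:*

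*(a) ${\rm d}Y\propto\Delta(x^d)\,{\rm d}\mathbf x\,{\rm d}\phi$ and $\|v_j\|^2=\sum_i(x_i^j-x_i^{j-1})$;*

*(b) $\sum_{j,i}\|\partial Y/\partial\phi_i^j\|_{\rm F}^2\le d\|Y\|_{\rm F}^2$;*

*(c) if $\mathbf x\pm h\in\overline{\mathcal P}$, the derivative along $h$ satisfies $\|\partial_hY\|_{\rm F}\le2dr^{3/2}\|Y\|_{\rm F}$.*

*Proof.* Let $a_1>\dots>a_r$ and $\zeta\in(0,\infty)^r$. The eigenvalues $b_k$ of ${\rm diag}(a)+\zeta\zeta^\top$ satisfy
$$\frac{\prod_k(z-b_k)}{\prod_i(z-a_i)}=1-\sum_i\frac{\zeta_i^2}{z-a_i}.$$
Hence $\zeta\mapsto b$ is a bijection onto $\{b_1>a_1>\dots>b_r>a_r\}$. Taking the residue at $a_i$ and the derivative at $b_k$ gives
$$\zeta_i^2=\frac{\prod_k|b_k-a_i|}{\prod_{k\ne i}|a_k-a_i|},\qquad \tau_k^2:=\Big(\sum_i\frac{\zeta_i^2}{(b_k-a_i)^2}\Big)^{-1}=\frac{\prod_i|b_k-a_i|}{\prod_{i\ne k}|b_k-b_i|}. \tag{4}$$
The orthogonal matrix of eigenvectors has entries $O_{ik}=\zeta_i\tau_k/(b_k-a_i)$. Since $\partial\zeta_i^2/\partial b_k=\zeta_iO_{ik}/\tau_k$, the Jacobian of $b\mapsto(\zeta_i^2)_i$ has modulus $\prod_i\zeta_i/\prod_k\tau_k=\Delta(b)/\Delta(a)$.

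Let $\zeta^j$ and $O^j$ correspond to $(a,b)=(x^{j-1},x^j)$. Starting from $U_0=I_r$, define
$$v_j=U_{j-1}\,{\rm diag}(e^{{\rm i}\phi^j})\,\zeta^j,\qquad U_j=U_{j-1}\,{\rm diag}(e^{{\rm i}\phi^j})\,O^j.$$
By induction, $W_j=U_j\,{\rm diag}(x^j)\,U_j^*$. Given the earlier rows, $(\zeta^j,\phi^j)$ are polar coordinates for $U_{j-1}^*v_j$. The map is therefore a bijection onto a set of full measure, and the Jacobians $\Delta(x^j)/\Delta(x^{j-1})$ telescope. Taking traces in the definition of $W_j$ completes (a).

For $l\ge j$, the derivative $\partial v_l/\partial\phi_i^j$ is ${\rm i}$ times the projection of $v_l$ on the $i$th column of $U_{j-1}$. For $l<j$ it vanishes. Summing the squared norms gives (b).

For (c), an affine function $p$ of constant sign on $\mathcal P$ satisfies $|\partial_hp|\le|p(\mathbf x)|$, because $p(\mathbf x\pm h)$ have that sign or vanish. All the differences in (4) are such functions. Counting factors gives $|\partial_h\zeta_i^j|\le r\zeta_i^j$ and $|\partial_hO_{ik}^j|\le2r|O_{ik}^j|$. Hence $\|\partial_hO^j\|_2\le2r^{3/2}$, and the product rule yields
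$$\|\partial_hv_j\|\le\big(2(j-1)r^{3/2}+r\big)\|v_j\|\le2dr^{3/2}\|v_j\|.\qquad\square$$

We use the following inequality [17, Theorem 2.5]. If $\mu$ is a log-concave probability measure on a convex body $\mathcal K$, then every measurable partition $\mathcal K=A_1\cup A_2\cup A_3$ satisfies
$$\mu(A_3)\ge d_{\mathcal K}(A_1,A_2)\,\mu(A_1)\,\mu(A_2).$$
Here $d_{\mathcal K}(u,v)=\frac{|u-v||p-q|}{|p-u||v-q|}$, where $p,u,v,q$ lie in this order on a chord with endpoints $p$ and $q$.

It follows that $\mu$ has Cheeger constant at least $1/2$ for the Hilbert metric $\log(1+d_{\mathcal K})$. A vector $h$ of Hilbert length at most one at $\mathbf x$ satisfies $\mathbf x\pm h\in\mathcal K$. Cheeger's inequality in metric spaces [20] thus gives, for bounded functions $F$ that are smooth in the interior,
$${\rm Var}_\mu F\le16\,\mathbb E_\mu\sup_{h:\ \mathbf x\pm h\in\mathcal K}|\partial_hF(\mathbf x)|^2. \tag{5}$$

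*Proof of Theorem 2.* (i) By unitary invariance we may take $H$ diagonal. Replace $\Phi(x)$ by $\Phi(x^d)$. By Lemma 1(a), both ${\rm tr}(HYY^*)$ and $\|Y\|_{\rm F}^2$ are affine in $\mathbf x$ and do not depend on $\phi$. The ball therefore corresponds to a bounded polytope $\mathcal K\subset\overline{\mathcal P}$. The angles are uniform and independent of $\mathbf x$. The law of $\mathbf x$ is log-concave, because $\Phi$ is convex and $\Delta(x^d)$ is a product of positive linear functions.

For smooth $g$, write
$${\rm Var}\,g=\mathbb E\,{\rm Var}(g\mid\mathbf x)+{\rm Var}\,\mathbb E(g\mid\mathbf x).$$
The torus has Poincaré constant $1$, so Lemma 1(b) bounds the first term by $dR^2\,\mathbb E\|\nabla g\|_{\rm F}^2$. By (5) and Lemma 1(c), the second term is at most $64d^2r^3R^2\,\mathbb E\|\nabla g\|_{\rm F}^2$. As $\delta\to0$, the densities converge uniformly on the ball, which proves (i).

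(ii) Put $R^2=B+2dr+1$. Integration by parts gives
$$\mathbb E\,g^2\big(\langle Y,\nabla V\rangle-2dr\big)=2\,\mathbb E\,g\langle Y,\nabla g\rangle\le\mathbb E\,g^2\|Y\|_{\rm F}^2+\mathbb E\|\nabla g\|_{\rm F}^2.$$
With the hypothesis, this yields
$$\mathbb E\,g^2(1+\|Y\|_{\rm F}^2-R^2)\le\mathbb E\|\nabla g\|_{\rm F}^2. \tag{6}$$
Hence $\mathbb Eg^2\le\mathbb E\|\nabla g\|_{\rm F}^2+R^2\,\mathbb E\,g^2\mathbf 1_{\|Y\|_{\rm F}\le R}$. Subtract from $g$ its mean on the ball and apply (i). $\square$

### 6.2 Proof of Theorem 1

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$. For $j\le r$ put $y_j=(s_j-w_j)_+$, a nonincreasing sequence in $[0,d]$. For $c\in(0,\infty)^r$ define
$$E_c(Y)=\lambda\sum_{j=1}^r\Big(\frac{x_j^2}{c_j}+2w_jx_j\Big)-2\lambda\,{\rm tr}(SYY^*),\qquad Z(c)=\int e^{-E_c(Y)}\,{\rm d}Y.$$
The posterior is the $Y$-marginal of the joint density proportional to $\exp(-E_{c(t)}(Y)-A2^t)$. We write $\mathbb E_t$ and ${\rm Var}_t$ for conditioning on $t$. The density of $t$ is proportional to $e^{L(t)}$, where
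$$L(t)=\log Z(c(t))-A2^t.$$
The main step is to show that $L$ is unimodal for every $S$.

By von Neumann's trace inequality, $\Gamma:=\sum_js_jx_j-{\rm tr}(SYY^*)$ is nonnegative. Completing squares gives
$$E_c=\lambda\sum_j\Big[\frac{(x_j-c_jy_j)^2}{c_j}-c_jy_j^2+2(w_j-s_j)_+x_j\Big]+2\lambda\Gamma. \tag{7}$$

**Lemma 2.** *The function $\log Z$ is concave on $(0,\infty)^r$.*

*Proof.* Take $S$ diagonal, replace $x$ by $x^d$ in $E_c$, and use Lemma 1(a). The function $(x,c)\mapsto x^2/c$ is convex, so the integrand is jointly log-concave in $(\mathbf x,c)$. By Prékopa's theorem, its integral is log-concave in $c$. Dominated convergence as $\delta\to0$ concludes the proof. $\square$

The next lemma estimates integrals with an error proportional to the number $K$ of free eigenvalues, although all $r$ eigenvalues fluctuate. For $1\le K\le r$, put
$$Q=\frac\lambda\varepsilon\sum_{j>K}x_j^2,\qquad Z_0=\int e^{-\lambda\|YY^*\|_{\rm F}^2/\varepsilon}\,{\rm d}Y.$$
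Since $\lambda d^5\varepsilon\le1$, the Cauchy–Schwarz inequality gives
$$2\lambda d\sum_{j>K}x_j\le\frac{2\sqrt Q}d\le2+\frac Q{2d^2}. \tag{8}$$

**Lemma 3.** *For every $b\in[0,d]^K$ and every nonincreasing $c\in[\varepsilon,1]^r$,*
$$\int\exp\Big(-\frac\lambda2\sum_{j\le K}(x_j-b_j)^2-\Big(1-\frac1{2d^2}\Big)Q\Big)\,{\rm d}Y\le Z_0\,e^{CKd\ell}, \tag{9}$$
$$Z(c)\ge Z_0\exp\Big(\lambda\sum_{j\le K}c_jy_j^2-CKd\ell\Big). \tag{10}$$

*Proof.* Write $YY^*=\sum_{j\le r}x_ju_ju_j^*$. If the eigenvalues are listed in random order, Lebesgue measure becomes $C_{d,r}\,\Delta(x)^2\prod_jx_j^{d-r}\,{\rm d}x$ on $\mathbb R_+^r$, times the uniform law of the orthonormal frame $(u_j)$. Let
$$T_K=C_{d,r}\int_{\mathbb R_+^{r-K}}\Delta(x_{K+1},\dots,x_r)^2\prod_{j>K}x_j^{d-r}\;e^{-Q}\,{\rm d}x_{K+1}\cdots{\rm d}x_r.$$
By homogeneity, under the probability measure defined by this integral, $Q$ has a Gamma law of shape $(r-K)(d-K)/2\le d^2/2$ (with $Q=0$ if $K=r$). In particular, $\mathbb Ee^{Q/(2d^2)}\le2$ and $\mathbb P(Q\le d^2)\ge1/2$. We first prove both bounds with $T_K$ in place of $Z_0$.

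For (9), there are at most $r^K$ ways to choose the positions of the $K$ largest eigenvalues, which we relabel $1,\dots,K$ in decreasing order. For $j\le K$ we have $x_j^{d-r}\prod_{l>j}(x_j-x_l)^2\le(1+x_j)^{2d}$, and
$$\int_0^\infty(1+x)^{2d}e^{-\lambda(x-b_j)^2/2}\,{\rm d}x\le e^{Cd\ell}.$$
The remaining variables contribute at most $2T_K$.

For (10), the sequences $1/c_j$ and $w_j$ are nondecreasing. By the rearrangement inequality, evaluating the formula for $E_c$ on unsorted eigenvalues can only increase it. We use this upper bound and restrict the integral as follows.

* Require $Q\le d^2$.
* Choose $x_1,\dots,x_K$ successively, with $x_j\in[c_jy_j,c_jy_j+\varepsilon]$ at distance at least $\varepsilon/(4d)$ from $0$, from $x_{K+1},\dots,x_r$, and from the values already chosen. A set of length at least $\varepsilon/2$ is available each time.
* Require $(u_1,\dots,u_K)$ to be within Frobenius distance $\varepsilon$ of a frame of $K$ leading eigenvectors of $S$. This has probability at least $(1+2\sqrt K/\varepsilon)^{-2dK}$, because that many balls of equal mass cover the set of frames.

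On this region, the factors of the density that involve $x_1,\dots,x_K$ have product at least $(\varepsilon/(4d))^{2dK}$. Each index $j\le K$ contributes at most
$$-\lambda c_jy_j^2+\lambda\varepsilon+4\lambda d\varepsilon+8\lambda d^2\varepsilon\le-\lambda c_jy_j^2+C$$
to the energy. By (8), the other indices contribute at most $Q+4$ in total. This proves (10) with $T_K$.

Finally, the first bound with $b=0$ gives $Z_0\le T_Ke^{CKd\ell}$. The second argument, applied with $S=0$, $w=0$ and $c\equiv\varepsilon$, gives $Z_0\ge T_Ke^{-CKd\ell}$. $\square$

**Lemma 4.** *The function $L$ is increasing on an initial interval, possibly empty, and concave on the rest of its domain. In particular, it is unimodal.*

*Proof.* Fix an integer $i\ge1$ and $t\in(i,i+1)$. Put $c=c(t)$, $K=\min\{r,2^{i+1}\}$ and $I_i=\{j\le r:\lfloor\log_2j\rfloor=i\}$. Then $c_j=\varepsilon$ for $j>K$. Define
$$D=\lambda\sum_{j\le K}\frac{(x_j-c_jy_j)^2}{c_j}.$$
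By (7) and (8),
$$E_c\ge D-\lambda\sum_{j\le K}c_jy_j^2+\Big(1-\frac1{2d^2}\Big)Q-2.$$
Applying (9) with $b_j=c_jy_j$, and then (10), gives $\mathbb E_te^{D/2}\le e^{CKd\ell}$. By Jensen's inequality,
$$\mathbb E_tD\le C2^id\ell. \tag{11}$$
Differentiating $L$, and using Lemma 2 to discard the Hessian of $\log Z$, we obtain
$$L'(t)=\lambda\sum_jc_j'\,\mathbb E_t\frac{x_j^2}{c_j^2}-A2^t\log2,\qquad L''(t)\le\lambda\sum_jc_j''\,\mathbb E_t\frac{x_j^2}{c_j^2}-A2^t\log^22. \tag{12}$$

*Case 1: $y_j>0$ for some $j\in I_i$.* Then $I_{i-1}$ has $2^{i-1}$ elements. Each $l\in I_{i-1}$ satisfies $y_l\ge\omega$, because $s_l\ge s_j>w_j=w_l+\omega$. For these indices, $c_l'=\kappa\ge1/2$ and $c_l\ge\chi(1)\ge1/(C\ell)$. All other $c_j'$ are nonnegative. Using
$$(x_l/c_l)^2\ge y_l^2/2-(x_l/c_l-y_l)^2,$$
together with (11) and $\lambda\omega^2=100A$, we get
$$L'(t)\ge2^{i-3}\lambda\omega^2-C\ell\,\mathbb E_tD-2^{i+1}A\ge2^i(10A-Cd\ell^2)>0.$$

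*Case 2: $y_j=0$ for all $j\in I_i$.* Only indices in $I_i$ can have $c_j''>0$. On $(0,1)$ we have
$$\chi(u)=\varepsilon+\frac{\kappa u^{6\ell+1}}{6\ell+1},\qquad\chi''(u)=6\kappa\ell\,u^{6\ell-1}.$$
Hence $\chi''\le C\ell^2\chi$: compare with the term $\varepsilon=e^{-6\ell}$ when $u\le1/e$, and with the other term when $u\ge1/e$. Since $y_j=0$ on $I_i$, (11) and (12) give
$$L''(t)\le C\ell^2\,\mathbb E_tD-A2^i\log^22\le2^i(Cd\ell^3-A\log^22)<0.$$

Both final inequalities hold for $C_0$ large. Because $(y_j)$ is nonincreasing, Case 1 holds for an initial segment of values of $i$, and Case 2 holds for all later values. As $L$ is $C^1$, the claim follows. $\square$

*Proof of Theorem 1(i).* For each $t$, the potential $E_{c(t)}$ has the form required in Theorem 2. Moreover,
$$\langle Y,\nabla E_{c(t)}\rangle\ge4\lambda\big(\|Y\|_{\rm F}^4/r-d\|Y\|_{\rm F}^2\big)\ge2\|Y\|_{\rm F}^2-C\lambda d^3. \tag{13}$$
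Thus ${\rm Var}_t\,g\le\lambda^C\,\mathbb E_t\|\nabla g\|_{\rm F}^2$. Applying (6) to powers of $\|Y\|_{\rm F}$ also gives $\mathbb E_t\|Y\|_{\rm F}^8\le\lambda^C$.

Let $p$ be the density of $t$, let $t_*$ be its mode, and let $T=\log_2r+3$ be the length of its support. Put $\bar g(t)=\mathbb E_tg$. By Lemma 4, $p(t)\le p(u)$ whenever $u$ lies between $t_*$ and $t$. Therefore
$${\rm Var}_p\,\bar g\le\int p(t)\Big(\int_{t_*}^t\bar g'(u)\,{\rm d}u\Big)^2{\rm d}t\le T^2\int\bar g'(u)^2\,p(u)\,{\rm d}u.$$
Now $\bar g'(t)=-{\rm Cov}_t(g,\partial_tE_{c(t)})$ and $|\partial_tE_{c(t)}|\le\lambda\varepsilon^{-2}\|Y\|_{\rm F}^4$. Hence $\bar g'(t)^2\le\lambda^C\,{\rm Var}_t\,g$. We conclude that
$${\rm Var}_{\hat\nu}\,g=\mathbb E\,{\rm Var}_t\,g+{\rm Var}_p\,\bar g\le\lambda^C\,\mathbb E_{\hat\nu}\|\nabla g\|_{\rm F}^2.\qquad\square$$

*Proof of Theorem 1(ii) and (iii).* Here $y_j=0$ for $j>k$. Define
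$$G=\lambda\sum_j\big[(x_j-y_j)^2+2(w_j-s_j)_+x_j\big]+2\lambda\Gamma.$$
By (7), $E_c+\lambda\sum_jy_j^2=G+\lambda\sum_j(1/c_j-1)x_j^2$. Consequently,
$$\mathbb E_{\hat\nu}\,e^{G/2}=\frac{\int e^{-A2^t}\int\exp\big(-G/2-\lambda\sum_j(1/c_j(t)-1)x_j^2\big)\,{\rm d}Y\,{\rm d}t}{\int e^{-A2^t}\,Z(c(t))\,e^{-\lambda\sum_jy_j^2}\,{\rm d}t}.$$
By (9) with $b_j=y_j$ and $K=\min\{r,2^{\lfloor t\rfloor+1}\}$, the numerator is at most
$$Z_0\int_1^\infty e^{-(A-Cd\ell)2^t}\,{\rm d}t\le Z_0.$$
In the denominator, keep only $t\in[\log_2k+3,\log_2k+4]$. There $c_j(t)=1$ for $j\le k$, and $2^t\le16k$. By (10) with $K=k$, the denominator is at least $Z_0e^{-17Ak}$. Jensen's inequality gives $\mathbb E_{\hat\nu}G\le34Ak\le\lambda\omega^2k/2$.

Put $S_\omega=(S-\omega I)_+$ and $z_j=(s_j-\omega)_+$. Since $S_\omega\succeq S-\omega I$ and $w_j\ge\omega$,
$$\|YY^*-S_\omega\|_{\rm F}^2\le\sum_{j\le r}\big[(x_j-z_j)^2+2(\omega-s_j)_+x_j\big]+2\Gamma\le\frac{2G}\lambda+2\sum_{j\le k}(z_j-y_j)^2.$$
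For $j\le k$ we have $0\le z_j-y_j\le\omega\log_2k$, which proves (ii).

Under the hypothesis of (iii), Weyl's inequality shows that $S\succeq-\omega I$ and that $S$ has at most $k$ eigenvalues above $\omega$. So $S_\omega-\bar\rho$ has rank at most $2k$ and spectral norm at most $2\omega$. Hence $\|S_\omega-\bar\rho\|_{\rm F}^2\le8k\omega^2$, and (iii) follows from (ii). $\square$

### 6.3 Proof of Theorem 3

(i) The function $x\mapsto\lambda x^2+\alpha\log(\theta^2+x)$ is convex on $[0,\infty)$ when $2\lambda\theta^4\ge\alpha$. The prior has a radially increasing potential, so the lower bound in (13) holds here too. Theorem 2(ii) applies.

(ii) Normalize $\nu_\theta$. It is a mixture of matrices with independent complex Gaussian rows, whose $r\times r$ precision matrix is complex Wishart with $\alpha-d$ degrees of freedom and scale $\theta^{-2}I_r$. The formula for the inverse Wishart mean gives
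$$\mathbb E\|Y\|_{\rm F}^2=\frac{\theta^2dr}{\alpha-d-r}\le\frac1{2\lambda}.$$
Thus $\mathcal B=\{\|Y\|_{\rm F}^2\le1/\lambda\}$ has prior mass at least $1/2$.

Write $X=YY^*$, $S=e_1e_1^*$ and $a=d/(8\lambda)$. Let $M_0,M_1,M_2$ be the prior integrals of $\exp(2\lambda X_{11}-\lambda\|X\|_{\rm F}^2)$ over the regions where $\|X\|_{\rm F}$ lies in $[0,a]$, $(a,2a)$ and $[2a,\infty)$, respectively.

The first region contains $\mathcal B$, so $M_0\ge1/(2e)$.

For the third region, let $\bar Y$ have rank one, with $\bar Y\bar Y^*=S$. On $\bar Y+\mathcal B$ we have $\|X-S\|_{\rm F}\le3/\sqrt\lambda$. The hypotheses force $\lambda\ge\max\{75,7d\}$, so this set lies in the third region. By interlacing of singular values, adding $\bar Y$ to a point of $\mathcal B$ multiplies $\det(\theta^2I+X)$ by at most $5/\theta^2$. Hence $M_2\ge\frac12e^{\lambda-9}(\theta^2/5)^\alpha\ge\frac12$.

In the middle region, condition on the eigenvalues. Under the prior, $X_{11}$ has the law of $\sum_jx_j|u_j|^2$ for a uniform unit vector $u\in\mathbb C^d$. Multiply $u$ by the norm of an independent standard complex Gaussian vector, divided by $\sqrt d$. Jensen's inequality then gives
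$$\mathbb E\,e^{2\lambda X_{11}}\le\prod_j(1-2\lambda x_j/d)^{-1}\le e^{4\lambda\,{\rm tr}(X)/d}\le e^{\sqrt r},$$
where we used $x_j\le2a$ and ${\rm tr}\,X\le2a\sqrt r$. Therefore $M_1\le\exp(\sqrt r-\lambda a^2)$.

The Schatten 4-norm $\|X\|_{\rm F}^{1/2}$ of $Y$ is $1$-Lipschitz. Let $g$ be the function of this norm that equals $0$ below $\sqrt a$, equals $1$ above $\sqrt{2a}$, and is affine in between. With $M=M_0+M_1+M_2$, the posterior satisfies
$${\rm Var}\,g\ge\frac{\min\{M_0,M_2\}}{4M},\qquad\mathbb E\|\nabla g\|_{\rm F}^2\le\frac{6M_1}{aM}.$$
The ratio of these two quantities gives the claim. $\square$

### 6.4 Proof of Theorem 4

Each smoothed minimum in Section 4 is a multiple of the log-trace-exponential of a linear function of $Y^*Y$ or $(Y^*Y)^2$, acting on an exterior power. It follows that
$$\|\nabla f(Y)\|_{\rm F}+\|\nabla^2f(Y)\|_2\le\lambda^C(1+\|Y\|_{\rm F})^C.$$
The smoothed minima are nondecreasing in every eigenvalue, so $f$ also satisfies (13).

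Let $(\mathcal Y_s)$ be the Langevin diffusion for $f$, started at $Y_0$. By (13) and Itô's formula, it does not explode. For each fixed $p$ it satisfies $\mathbb E\|\mathcal Y_s\|_{\rm F}^{2p}\le\lambda^{C_p}(1+s)$.

For $h\le1/2$, Girsanov's theorem and Pinsker's inequality show that $\mathcal Y_h$ is within total variation distance $\lambda^C\sqrt h$ of the Gaussian $Y_0+\sqrt{2h}\,\Xi_1$. Conditioning this Gaussian to lie in the ball of radius $2$ changes its law by at most $4drh$. On that ball, $\tilde\nu\ge e^{-\lambda^C}$. The conditioned law therefore has $\chi^2$-divergence at most $\exp(\lambda^C\log(1/h))$ from $\tilde\nu$.

Take $h=\xi^2\lambda^{-C}$. By Theorem 1(i), $\mathcal Y_T$ is within $\xi/2$ of $\tilde\nu$ at a time $T=\lambda^C\log(2/\xi)$.

Finally, Girsanov's theorem, with localization, bounds the relative entropy of the diffusion on $[0,T]$ with respect to the interpolated algorithm by
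$$\frac14\int_0^T\mathbb E\big\|\nabla f(\mathcal Y_s)-\nabla f(\mathcal Y_{\eta\lfloor s/\eta\rfloor})\big\|_{\rm F}^2\,{\rm d}s\le\eta\,\lambda^C(1+T)^C.$$
The expectation is under the diffusion, so the moment bounds above suffice. Choose $\eta=T/n_{\rm it}$ so that the right-hand side is at most $\xi^2/2$. Pinsker's inequality concludes the proof. $\square$
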